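\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Id}{\mathsf{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp bounds for cross approximation of covariance matrices\\ in the Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross approximation of a covariance matrix, built on an $r\times r$ principal submatrix, provides a cheap sampler for a Gaussian vector. The known guarantee on its squared Wasserstein error goes through the nuclear norm and loses a factor $r+1$ with respect to the best rank $r$ approximation. We determine the optimal factor for every $r$, together with a matrix that attains it. The factor is $\varphi^{-5}r+\varphi-\mathcal O(1/r)$, where $\varphi$ is the golden ratio, so it is asymptotically about eleven times smaller. It is guaranteed by a known selection rule of cost $\mathcal O(n^3)$, whereas maximizing the volume or minimizing the nuclear norm of the error can give a factor arbitrarily close to $r$. For $\epsilon\leq10^{-4}$, the worst-case number of indices needed for the factor $1+\epsilon$ is $\varphi^{-5}r/\epsilon$, up to an additive term $r$. Finally, if the middle factor of a cross approximation on $r$ indices may be chosen freely, the optimal factor becomes $(1+\sqrt{r+1})/2$ for the squared Wasserstein distance and $2\sqrt r$ for the nuclear norm.
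\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric positive semidefinite (SPSD), with eigenvalues $\lambda_1\geq\dots\geq\lambda_n$, and let $\tau_r:=\sum_{s>r}\lambda_s$. An index set $J$ defines the \emph{cross approximation}, or Nystr\"om approximation,
\[
A_J:=A(:,\ J)\,A(J,\ J)^\dagger A(J,\ :).
\]
Sampling from $\mathrm N(0,B)$ in place of $\mathrm N(0,A)$ causes the squared $2$-Wasserstein error \cite{gelbrich}
\[
\W(A,B):=\trace\bigl(A+B-2(A^{1/2}BA^{1/2})^{1/2}\bigr),
\]
whose minimum over the SPSD matrices $B$ of rank at most $r$ is $\tau_r$. For $1\leq r\leq k$, we look for the smallest constants such that every SPSD matrix, of any size $n\geq k$, has an index set $J$ of cardinality $k$ with one of the following properties:
\begin{itemize}
\item[$(i)$] $\W(A,A_J)\leq K(r,k)\cdot\tau_r$,
\item[$(ii)$] $\W\bigl(A,\,A(:,\ J)\,M\,A(J,\ :)\bigr)\leq \widehat K(r,k)\cdot\tau_r$ for some SPSD matrix $M$,
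\item[$(iii)$] $\norm{A-A(:,\ J)\,M\,A(J,\ :)}_*\leq \widehat K_*(r,k)\cdot\tau_r$ for some SPSD matrix $M$.
\end{itemize}

These questions originate from a result of Massei \cite[Theorem 3.1]{massei}: some $J$ of cardinality $r$ satisfies
\begin{equation}\label{eq:massei}
\norm{A-A_J}_*\leq(r+1)\,\tau_r,
\end{equation}
and the \emph{certified cross approximation} (\textsc{cca}) algorithm of that paper finds such a set. The motivation given there for the nuclear norm is Gaussian sampling, by way of the inequality \cite[Lemma 2.2]{klmu}
\begin{equation}\label{eq:klmu}
\W(A,A_J)\leq\trace(A-A_J)=\norm{A-A_J}_*.
\end{equation}
The right-hand side of \eqref{eq:klmu} is the squared Frobenius error of column subset selection for $A^{1/2}$, and it is well understood; see \cite[Section 12.4]{ekn} for a recent account. The factor $r+1$ in \eqref{eq:massei} is optimal \cite{drvw}. With $k$ indices, Guruswami and Sinop \cite{gs} place the optimal factor between $1+\frac rk$ and $1+\frac r{k-r+1}$. Hence $1+\frac r{k-r+1}$ bounds the constants in $(i)$--$(iii)$. We are not aware of a better upper bound, or of a nontrivial lower bound, for $(i)$ and $(ii)$.

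\paragraph{Cross approximation in the Wasserstein distance.}
The classical hard examples for \eqref{eq:massei} say nothing about $(i)$. They have size $r+1$ and a gap $\lambda_r/\lambda_{r+1}$ that tends to infinity, and in this limit $\W(A,A_J)/\tau_r$ tends to $1$. We show that the worst case occurs at a finite gap and is governed by
\[
\gamma:=\varphi^{-5}=0.09016\ldots,\qquad\varphi:=\tfrac{1+\sqrt5}2.
\]
In Sections~\ref{sec:exist} and \ref{sec:lower} we prove that $K(r,r)=\kappa(r)$ for every $r$, where
\begin{equation}\label{eq:kappa}
\kappa(y):=\max_{L>1}\left\{L+1+\frac{L^2+y}{L+y}-2\sqrt{\frac{L^3+y}{L+y}}\right\},\qquad
\gamma y+\varphi-\frac\varphi y\leq\kappa(y)<\gamma y+\varphi .
\end{equation}
For instance, when $r=100$ the factor $101$ can be lowered to $10.64$ but not to $10.61$. In Section~\ref{sec:over} we obtain the counterpart of the bounds of Guruswami and Sinop,
\begin{equation}\label{eq:over}
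1+\gamma\,\frac rk\ \leq\ K(r,k)\ \leq\ 1+\gamma\,\frac r{k-r+1},
\end{equation}
where the lower bound holds for all $k\geq r$ and the upper bound for $k\geq600r$.

\paragraph{Optimizing the middle factor.}
Replacing $A(J,\ J)^\dagger$ by a matrix computed from the whole of $A$ is known as the modified Nystr\"om method, which has been analyzed mainly in the Frobenius norm \cite{wlz}. It makes the approximation more expensive to build, but leaves its storage and the cost of a sample unchanged. Section~\ref{sec:core} shows that it changes the order of growth from $r$ to $\sqrt r$. The table collects the results. Its last column is the worst-case number of indices needed for the factor $1+\epsilon$, up to an additive term $r+1$.
\begin{center}
\begin{tabular}{llll}
\toprule
Error & Middle factor & Optimal factor, $k=r$ & Indices for $1+\epsilon$\\
\midrule
$\norm{\cdot}_*$ & $A(J,\ J)^\dagger$ & $r+1$ \ (known) & $r/\epsilon$ \ (known)\\
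$\W$ & $A(J,\ J)^\dagger$ & $\kappa(r)$ & $\gamma r/\epsilon$, \ if $\epsilon\leq10^{-4}$\\
$\W$ & free & $(1+\sqrt{r+1})/2$ & $r/(4\sqrt\epsilon)$\\
$\norm{\cdot}_*$ & free & $2\sqrt r$ & not considered\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Selecting the indices.}
In Section~\ref{sec:alg} we see that a single index set, computed by an algorithm of Osinsky \cite{osinsky}, guarantees all four factors for $k=r$. In contrast, \textsc{cca} and the maximum volume submatrix can lose a factor arbitrarily close to $r$, whatever the middle factor.

\paragraph{Notation.}
Submatrices are written as in Matlab. We denote by $u_1,\dots,u_n$ orthonormal eigenvectors of $A$ and set
\[
V:=[u_1,\dots,u_r],\quad \Lambda:=\diag(\lambda_1,\dots,\lambda_r),\quad E:=A-V\Lambda V^\top,\quad \tau:=\tau_r,\quad m:=k-r.
\]
The space of vectors of $\R^n$ supported on $J$ is $\R^J$, and $\mathcal N_J:=\{x\in\R^J:V^\top x=0\}$. The orthogonal projectors onto $A^{1/2}\R^J$ and $A\R^J$ are $P_J$ and $\Pi_J$, and $e_j$ is the $j$-th elementary symmetric polynomial. When $A$ has rank at most $k$, some $J$ gives $A_J=A$, so in all upper bounds we assume that the rank exceeds $k$.

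\section{Cross approximation in the Wasserstein distance}
Since $A_J=A^{1/2}P_JA^{1/2}$, we have
\begin{equation}\label{eq:W}
\W(A,A_J)=\trace(A)+\trace(AP_J)-2\norm{AP_J}_*.
\end{equation}
For the matrix $\diag(a,b)$ and the projector onto $(\sqrt x,\sqrt{1-x})^\top$, the right-hand side equals
\[
f(a,b,x):=a(1+x)+b(2-x)-2\sqrt{a^2x+b^2(1-x)},\qquad a,b\geq0,\quad0\leq x\leq1.
\]
The expression maximized in \eqref{eq:kappa} is $f(L,1,\frac L{L+y})$. The golden ratio enters through the inequality
\begin{equation}\label{eq:golden}
(1-\sqrt x)^2\leq\gamma\,\frac{1-x}x,\qquad 0<x\leq1,
\end{equation}
which is an equality at $x=\varphi^{-2}$. Indeed, the function $c^2(1-c)/(1+c)$ has derivative $2c(1-c-c^2)/(1+c)^2$, so its maximum on $[0,1]$ is the value $\gamma$ taken at $c=1/\varphi$. From $p\leq\sqrt{p^2+q}\leq p+q/(2p)$ we also get
\begin{align}
f(a,b,x)&\leq a(1-\sqrt x)^2+b(2-x),\label{eq:fup}\\
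f(L,1,x)&\geq L(1-\sqrt x)^2+1+(1-x)\Bigl(1-\frac1{L\sqrt x}\Bigr).\label{eq:flow}
\end{align}

\subsection{Existence result}\label{sec:exist}
\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be SPSD and $1\leq r\leq k\leq n$. Some index set $J$ of cardinality $k$ satisfies
\[
\W(A,A_J)\leq\kappa\Bigl(\frac r{k-r+1}\Bigr)\cdot\tau_r .
\]
\end{theorem}

The proof rests on three lemmas. The first one selects $J$, the second one splits the error into $2\times2$ problems, and the third one allows us to add them up without loss.

The distribution in the first lemma is not new. For $r=0$ it is volume sampling \cite{drvw,gs}, for $k=r$ it is the distribution used in \cite{bbc,ck}, and in general it is a partial projection determinantal process \cite{tbua}. The computation is of a standard type (see \cite{dm}), and we include it for completeness.

\begin{lemma}\label{lem:sample}
Let $0\leq r\leq k$ and $H=\sum_{s>r}w_su_su_s^\top$, where the weights $w_s$ are nonnegative and more than $m$ of them are positive. Set $\pi_s:=w_s\,\partial_{w_s}e_m(w)/e_m(w)$. There are a random set $J$ of cardinality $k$, a matrix $X\in\R^{n\times r}$ with columns in $\R^J$ and $V^\top X=\Id$, and a basis $N\in\R^{n\times m}$ of $\mathcal N_J$ with $N^\top HN=\Id$, such that:
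\begin{itemize}
\item[$(i)$] $\Ex[\trace(X^\top HX)]\leq\frac r{m+1}\sum_{s>r}w_s(1-\pi_s)$,
\item[$(ii)$] $\Ex[w_s\norm{N^\top u_s}_2^2]=\pi_s$ for $s>r$,
\item[$(iii)$] $0\leq\pi_s\leq1$, $\sum_{s>r}\pi_s=m$ and, if $m\geq1$, there is $\mu>0$ with $w_s(1-\pi_s)\leq\mu\pi_s\leq w_s$ for all $s>r$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U=[u_1,\dots,u_n]$ and let $p_J(z,w)$ be the principal minor of $U\diag(z,w)U^\top$ on $J$, with $z\in\R^r$. By the Binet-Cauchy formula, $p_J$ is multiaffine, its coefficients are the numbers $\det(U(J,\ S))^2$ with $|S|=k$, and $\sum_Jp_J=e_k(z,w)$. Regard $p_J$ as a polynomial in $z$, and let $q_J$ and $q_{J,i}$ be the coefficients of $\prod_jz_j$ and $\prod_{j\neq i}z_j$. They are nonnegative, and their sums over $J$ are $e_m(w)$ and $e_{m+1}(w)$. We draw $J$ with probability $q_J/e_m(w)$.

If $q_J>0$ then $V(J,\ :)$ has rank $r$, so $\R^J$ has a basis $[X,N]$ with $V^\top X=\Id$ and $V^\top N=0$. For a constant $c>0$ that depends only on this basis,
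\[
p_J=c\det\begin{bmatrix}\diag(z)+X^\top HX&X^\top HN\\N^\top HX&N^\top HN\end{bmatrix},\qquad q_J=c\det(N^\top HN),
\]
identically in $z$ and $w$. For the given $w$ we may thus normalize $N^\top HN=\Id$. Replacing $X$ by $X-NN^\top HX$, we may also assume $N^\top HX=0$.

\noindent\fbox{$(i)$} Now $p_J=q_J\det(\diag(z)+X^\top HX)$, whence $q_{J,i}=q_J(X^\top HX)_{ii}$. So the expectation is at most $re_{m+1}/e_m$. Write $e_j'$ for $e_j$ with $w_s$ omitted. Then $1-\pi_s=e_m'/e_m$, and $\sum_sw_s(1-\pi_s)=(m+1)e_{m+1}/e_m$.

\noindent\fbox{$(ii)$} If $q_J>0$ then $\partial_{w_s}q_J=q_J\norm{N^\top u_s}_2^2$. If $q_J=0$ then $w_s\partial_{w_s}q_J=0$, because $0\leq w_s\partial_{w_s}q_J\leq q_J$. It remains to sum over $J$.

\noindent\fbox{$(iii)$} The first two claims are clear. With $\mu:=e_m/e_{m-1}$ we have $\mu\pi_s=w_se_{m-1}'/e_{m-1}\leq w_s$. The other inequality follows from $e_m'/e_m\leq e_{m-1}'/e_{m-1}$. Since $e_j=e_j'+w_se_{j-1}'$, this is a consequence of Newton's inequality $e_m'e_{m-2}'\leq(e_{m-1}')^2$.
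\end{proof}

When $r=0$, the matrix $H^{1/2}NN^\top H^{1/2}$ is the orthogonal projector $P$ onto $H^{1/2}\R^J$. In this case $(ii)$ and $(iii)$ give
\begin{equation}\label{eq:vs}
\Ex[\trace((\Id-P)A)]=\sum_{i=1}^n\lambda_i(1-\pi_i),\qquad\sum_{i=1}^n\pi_i=k,\qquad\frac{w_i}{w_i+\mu}\leq\pi_i\leq\min\Bigl\{1,\frac{w_i}\mu\Bigr\}.
\end{equation}

The next lemma uses the classical decomposition of a pair of subspaces into planes \cite{halmos}. These planes need not be invariant under $A$. Let $X$ have columns in $\R^J$ and $V^\top X=\Id$, let $Q$ be the orthogonal projector onto $A^{1/2}\mathcal N_J=E^{1/2}\mathcal N_J$, and set
\[
\Gamma:=\trace(EQ),\qquad G:=(\Id-Q)E^{1/2}X,\qquad T:=G\Lambda^{-1/2}.
\]
Take an orthonormal basis $o_1,\dots,o_r$ of right singular vectors of $T$ and write $To_i=t_iv_i'$, where $v_i'$ is a unit vector if $t_i>0$ and $v_i'=0$ if $t_i=0$. Finally, let
\[
a_i:=o_i^\top\Lambda o_i,\qquad b_i:=v_i'^\top Ev_i',\qquad x_i:=1/(1+t_i^2).
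\]

\begin{lemma}\label{lem:planes}
We have $\sum_ib_i\leq\tau$, $\ \sum_ia_i\frac{1-x_i}{x_i}=\norm G_F^2\leq\trace(X^\top EX)$, and
\[
\W(A,A_J)\leq\tau-\Gamma+\sum_{i=1}^r\bigl(f(a_i,b_i,x_i)-b_i\bigr).
\]
\end{lemma}
\begin{proof}
The nonzero $v_i'$ are orthonormal, which gives the first claim. The second one is the identity $\sum_ia_it_i^2=\trace(\Lambda T^\top T)=\norm G_F^2$.

The ranges of $V$, $T$ and $Q$ are mutually orthogonal. Moreover, $\R^J$ is spanned by $\mathcal N_J$ and the columns of $X$, and $(\Id-Q)A^{1/2}X=(V+T)\Lambda^{1/2}$. With $v_i:=Vo_i$ this yields
\[
P_J=Q+\sum_ip_ip_i^\top,\qquad p_i:=\sqrt{x_i}\,v_i+\sqrt{1-x_i}\,v_i'.
\]
As $v_i^\top Av_i'=0$, we get $\trace(AP_J)=\Gamma+\sum_i(a_ix_i+b_i(1-x_i))$. Let $q_i$ be the unit vector in the direction of $a_i\sqrt{x_i}\,v_i+b_i\sqrt{1-x_i}\,v_i'$. The matrix $O:=Q+\sum_ip_iq_i^\top$ satisfies $\norm O_2=1$ and $P_JO=O$, so
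\[
\norm{AP_J}_*\geq\trace(AO)=\Gamma+\sum_i\sqrt{a_i^2x_i+b_i^2(1-x_i)}.
\]
We conclude by inserting these relations and $\trace(A)=\tau+\sum_ia_i$ into \eqref{eq:W}.
\end{proof}

The last lemma says that $\kappa$ is concave. This is not evident from \eqref{eq:kappa}, and we derive it by counting the roots of a quartic.

\begin{lemma}\label{lem:tangent}
Let $y>0$. The maximum in \eqref{eq:kappa} is attained and satisfies the two bounds stated there. Moreover, there are $\alpha\geq1$ and $\beta\geq\gamma$ such that $\alpha+\beta y=\kappa(y)$ and
\begin{equation}\label{eq:adm}
f(a,b,x)\leq\alpha b+\beta a\,\frac{1-x}x\qquad\forall a,b\geq0,\quad0<x\leq1.
\end{equation}
\end{lemma}
\begin{proof}
\fbox{Step 1} We begin with elementary properties of $\kappa$. Let $x=L/(L+y)$. The concavity of the square root gives $f(L,1,x)\leq L(1-x)+x$, which is at most $1+y$, and at most $1$ if $L\leq1$. By \eqref{eq:fup} and \eqref{eq:flow}, $f(L,1,x)$ tends to $1$ from above as $L\to\infty$. So its supremum over $L>0$ is attained at some $L>1$, and $1<\kappa(y)\leq1+y$. Choosing $L=y/\varphi$ in \eqref{eq:flow} gives the lower bound in \eqref{eq:kappa}.

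We can write $\kappa(y)=\max_{0<x<1}f(\frac{yx}{1-x},1,x)$. The function $f$ is homogeneous of degree one in $(a,b)$, with $\partial_af\geq(1-\sqrt x)^2$ and $\partial_bf\geq(1-\sqrt{1-x})^2$. Hence $\kappa(y)$ is nondecreasing and $\kappa(y)/y$ is nonincreasing. Setting $\kappa(0):=1$, we obtain a continuous function on $[0,\infty)$.

\noindent\fbox{Step 2} Call $(\alpha,\beta)$ \emph{admissible} if \eqref{eq:adm} holds. By homogeneity and continuity, this means that $\alpha+\beta t\geq\kappa(t)$ for all $t\geq0$, which forces $\alpha\geq1$ and $\beta\geq\gamma$. Given $\alpha\geq1$ and $\beta\geq\gamma$, define on $(0,1)$
\[
\xi(x):=\frac{1+x-\beta(1-x)/x}{2\sqrt x},\qquad\eta(x):=\frac{2-\alpha-x}{2\sqrt{1-x}}.
\]
Then $\eta<1$, and $\xi\leq1$ by \eqref{eq:golden}. With $\tilde a:=a\sqrt x$ and $\tilde b:=b\sqrt{1-x}$, inequality \eqref{eq:adm} reads
\begin{equation}\label{eq:cs}
\tilde a\,\xi(x)+\tilde b\,\eta(x)\leq(\tilde a^2+\tilde b^2)^{1/2}.
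\end{equation}
This holds trivially unless both $\xi$ and $\eta$ are positive. That happens on $\mathcal I:=(x_0,2-\alpha)$, where $x_0\in(0,1)$ is the only zero of $\xi$. Therefore $(\alpha,\beta)$ is admissible if and only if $\psi\leq0$ on $\mathcal I$, where
\[
\psi(x):=4x^3(1-x)(\xi^2+\eta^2-1)=(1-x)\bigl[(x^2+(1+\beta)x-\beta)^2-4x^3\bigr]+x^3(2-\alpha-x)^2.
\]
The terms of degree five cancel. If $\mathcal I\neq\emptyset$ then $\psi(0)=\beta^2>0>\psi(x_0)$, so that
\begin{equation}\label{eq:roots}
\psi\text{ has at most three roots in }(x_0,\infty),\text{ counted with multiplicity.}
\end{equation}

\noindent\fbox{Step 3} We claim that an admissible line touches the graph of $\kappa$ at most once. A contact at $t>0$ gives equality in \eqref{eq:cs} for some $x\in(0,1)$, with $b=1$ and $a=tx/(1-x)$. Then $(\xi,\eta)$ is the unit vector in the direction of $(\tilde a,\tilde b)$. It follows that $x$ determines $t$, that $x\in\mathcal I$ and that $\psi(x)=0$. This root is multiple because $\psi\leq0$ on $\mathcal I$. A contact at $t=0$ means $\alpha=1$, and then $x=1$ is a multiple root of $\psi$. Two contacts would thus contradict \eqref{eq:roots}.

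\noindent\fbox{Step 4} Consider $(\alpha,\beta)=(\varphi,\gamma)$. At $x=2-\varphi=\varphi^{-2}<2/5$ the function $\xi$ takes its maximum $1$ and $\eta$ vanishes. So this point lies to the right of $x_0$ and is a multiple root of $\psi$. Moreover, $\psi(2/5)=-1.9\ldots\cdot10^{-5}<0<\psi(1)$, which gives a further root in $(2/5,1)$. By \eqref{eq:roots}, $\psi<0$ on $\mathcal I$. Hence this line is admissible and has no contact, which is the upper bound in \eqref{eq:kappa}.

\noindent\fbox{Step 5} The admissible pairs form a nonempty closed subset of $[1,\infty)\times[\gamma,\infty)$, so one of them minimizes $\alpha+\beta y$. Its line has a contact in $[0,y]$. Otherwise we could add $\delta(t-y')$ to it, with $y'$ slightly larger than $y$ and $\delta>0$ small, and obtain an admissible line that is lower at $y$. Consequently $\beta>\gamma$: by \eqref{eq:kappa}, an admissible line of slope $\gamma$ has $\alpha\geq\varphi$ and no contact. Thus $\alpha+\beta t-\kappa(t)$ grows linearly. If there were no contact in $[y,\infty)$, we could subtract $\delta(t-y')$, with $y'$ slightly smaller than $y$, and contradict minimality again. By Step 3 the two contacts coincide, so $\alpha+\beta y=\kappa(y)$.
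\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha,\beta$ from Lemma~\ref{lem:tangent} for $y=r/(m+1)$. By Lemma~\ref{lem:planes},
\begin{equation}\label{eq:pointwise}
\W(A,A_J)\leq\tau+(\alpha-1)\sum_ib_i+\beta\sum_ia_i\frac{1-x_i}{x_i}\leq\alpha\tau+\beta\trace(X^\top EX).
\end{equation}
Lemma~\ref{lem:sample}-$(i)$ with $H=E$ provides $J$ and $X$ such that $\trace(X^\top EX)\leq y\tau$. For this choice the right-hand side is at most $\kappa(y)\tau$.
\end{proof}

\subsection{Matrices without a good index set}\label{sec:lower}
As in \cite{drvw,gs}, our examples have two distinct eigenvalues, but here their ratio must be tuned. They also serve for Section~\ref{sec:core}, for which we define $\widehat\kappa(y):=(1+\sqrt{1+y})/2$.

\begin{theorem}\label{thm:lower}
Let $1\leq r\leq k<n$ and set $h:=\min\{r,n-k\}$, $d:=\max\{r,n-k\}$, $y:=d/(n-d)$. Let $V\in\R^{n\times r}$ have orthonormal columns and rows of equal norm, and let
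\begin{equation}\label{eq:hard}
A=\Id+(L-1)VV^\top,\qquad L>1,
\end{equation}
so that $\tau_r=n-r$. Then, for every $J$ of cardinality $k$:
\begin{itemize}
\item[$(i)$] $\W(A,A_J)\geq n-k+h(\kappa(y)-1)$, if $L$ attains the maximum in \eqref{eq:kappa},
\item[$(ii)$] $\trace((\Id-\Pi_J)A)\geq n-k+h(\widehat\kappa(y)-1)$, if $L=1+\sqrt{1+y}$.
\end{itemize}
In particular, $K(r,r)=\kappa(r)$, and $K(r,k)\geq1+\gamma r/k$ for all $k\geq r$.
\end{theorem}
\begin{proof}
A matrix $V$ as required exists by the Schur--Horn theorem. Let $S$ be the orthogonal projector onto $\R^J$. Choose an orthonormal basis $v_1,\dots,v_r$ of the range of $V$ with $v_i^\top Sv_j=\ell_i\delta_{ij}$ and $0\leq\ell_1\leq\dots\leq\ell_r\leq1$. The matrix $V^\top(\Id-S)V$ has rank at most $h$ and trace $r(n-k)/n=hd/n$. Hence $\ell_i=1$ for $i>h$, and the mean of $\ell_1,\dots,\ell_h$ is $1/(1+y)$.

The spaces $\mathcal U_i:=\mathrm{span}(v_i,Sv_i)$ are mutually orthogonal and invariant under $A$ and $S$. So both errors are sums of contributions from these spaces and from the orthogonal complement of their sum. On the latter $A$ is the identity, and the contribution is the codimension of the corresponding part of $\R^J$. If $0<\ell_i<1$, then $\mathcal U_i$ has an orthonormal basis in which $A$ is $\diag(L,1)$ and $\R^J\cap\mathcal U_i$ is spanned by $(\sqrt{\ell_i},\sqrt{1-\ell_i})^\top$. If $\ell_i=0$ or $\ell_i=1$, then $\mathcal U_i$ is a line, which contributes $L$ or $0$, respectively. The codimensions add up to $n-k$. With $x_L(\ell):=L\ell/(L\ell+1-\ell)$ we obtain in all cases
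\[
\W(A,A_J)=n-k+\sum_{i=1}^h\bigl(f(L,1,x_L(\ell_i))-1\bigr),\quad
\trace((\Id-\Pi_J)A)=n-k+(L-1)\sum_{i=1}^h\bigl(1-x_{L^2}(\ell_i)\bigr).
\]
The functions $x_L$ and $x_{L^2}$ are concave, while
\[
f(L,1,x)=L+2+(L-1)x-2\sqrt{1+(L^2-1)x}
\]
is convex and decreasing on $[0,1]$. So the summands are convex in $\ell_i$, and we get lower bounds by replacing each $\ell_i$ with $1/(1+y)$. The first sum becomes $h(f(L,1,\frac L{L+y})-1)$, which proves $(i)$. The second term becomes $h(L-1)y/(L^2+y)$, which equals $h(\widehat\kappa(y)-1)$ for $L=1+\sqrt{1+y}$.

For $k=r$ and $n=r+1$ we have $h=1$, $y=r$ and $\tau_r=1$. Thus $K(r,r)\geq\kappa(r)$, and Theorem~\ref{thm:main} gives equality. For $n\to\infty$ we have $h=r$ and $y=(n-k)/k$, and by \eqref{eq:kappa} the bound in $(i)$, divided by $n-r$, tends to $1+\gamma r/k$.
\end{proof}

For $k=r$ the extremal matrix is simply $L\cdot\Id-\frac{L-1}{r+1}\mathbf 1\mathbf 1^\top$, where $\mathbf 1\in\R^{r+1}$ is the vector of all ones.

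\subsection{Selecting more than $r$ indices}\label{sec:over}
Theorem~\ref{thm:main} does not have the right constant when $k\gg r$, because \eqref{eq:pointwise} discards the term $-\Gamma$ and allows the $b_i$ to take up the whole of $\tau$. The following refinement closes the gap with Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:over}
If $k\geq600r$ then \eqref{eq:over} holds. In particular, $K(1,k)=1+\gamma/k$ for $k\geq600$. For all $r\geq1$ and $0<\epsilon\leq10^{-4}$, the least $k$ with $K(r,k)\leq1+\epsilon$ lies in $[\gamma r/\epsilon,\ \gamma r/\epsilon+r]$.
\end{theorem}

We first show that part of $\Gamma$ survives after paying for the $b_i$.

\begin{lemma}\label{lem:gain}
In the setting of Lemma~\ref{lem:planes}, let $H:=E+\frac4{\gamma\lambda_r}E^2$. Then
\[
\W(A,A_J)\leq\tau-\tfrac16\Gamma+\gamma\trace(X^\top HX).
\]
\end{lemma}
\begin{proof}
Set $\Sigma:=\sum_ib_i(1-x_i)$, $D:=QE^{1/2}X$ and $\theta:=\norm{EX}_F^2/\lambda_r$. Lemma~\ref{lem:planes}, together with \eqref{eq:golden} and \eqref{eq:fup}, gives
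\begin{equation}\label{eq:sigma}
\W(A,A_J)\leq\tau-\Gamma+\gamma\norm G_F^2+\Sigma.
\end{equation}
The matrix $Z:=T(\Id+T^\top T)^{-1}$ maps $o_i$ to $\frac{t_i}{1+t_i^2}v_i'$. Therefore $\norm Z_2\leq\frac12$, $\trace(Z^\top ET)=\Sigma$ and $\norm{E^{1/2}Z}_F^2\leq\Sigma$. We also have $T=(E^{1/2}X-QD)\Lambda^{-1/2}$ and $\norm{EQ}_F^2\leq\lambda_r\Gamma$. The Cauchy--Schwarz inequality yields
\begin{align*}
\Sigma&=\trace\bigl((E^{1/2}Z)^\top EX\Lambda^{-1/2}\bigr)-\trace\bigl(Z^\top EQ\,D\Lambda^{-1/2}\bigr)\\
&\leq\sqrt{\Sigma\theta}+\tfrac12\sqrt\Gamma\norm D_F\ \leq\ \tfrac1{12}\Sigma+3\theta+\tfrac12\sqrt\Gamma\norm D_F.
\end{align*}
Hence
\[
\Sigma\leq\tfrac{36}{11}\theta+\tfrac6{11}\sqrt\Gamma\norm D_F\leq4\theta+\gamma\norm D_F^2+\tfrac9{121\gamma}\Gamma.
\]
Since $\frac9{121\gamma}<\frac56$ and $\norm G_F^2+\norm D_F^2=\trace(X^\top EX)$, the claim follows from \eqref{eq:sigma}.
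\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Fix $A$ and $k$. We prove by induction on $r\leq k/600$ that some $J$ satisfies $\W(A,A_J)\leq(1+\frac{\gamma r}{m+1})\tau_r$. For $r=0$ this follows from \eqref{eq:klmu}. Let $r\geq1$, so that $m\geq599r$, and set $\nu:=\tau/m$.

\noindent\fbox{Case 1} Suppose that $(m+1)\lambda_r\leq\gamma\tau$. The claim for $r-1$ gives a set with error at most
\[
\Bigl(1+\frac{\gamma(r-1)}{m+2}\Bigr)\Bigl(1+\frac\gamma{m+1}\Bigr)\tau\leq\Bigl(1+\frac{\gamma r}{m+1}\Bigr)\tau.
\]

\noindent\fbox{Case 2} Suppose that $\sum_{s>r}\lambda_s^2\geq r\nu(\lambda_r+\nu)$. We apply \eqref{eq:vs} with $w_i=\lambda_i$, so that $P=P_J$. From $m\leq\sum_{s>r}\pi_s\leq\tau/\mu$ we get $\mu\leq\nu$. By \eqref{eq:klmu},
\[
\Ex[\W(A,A_J)]\leq\sum_{i=1}^n\frac{\lambda_i\nu}{\lambda_i+\nu}\leq r\nu+\tau-\sum_{s>r}\frac{\lambda_s^2}{\lambda_s+\nu}\leq\tau.
\]

\noindent\fbox{Case 3} Otherwise, we apply Lemma~\ref{lem:sample} to the matrix $H$ of Lemma~\ref{lem:gain}, whose weights are $w_s=\lambda_s+4\lambda_s^2/(\gamma\lambda_r)$. As we are in neither of the previous cases,
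\[
\sum_{s>r}w_s\leq\tau+\frac{4r\nu}\gamma\Bigl(1+\frac{m+1}{\gamma m}\Bigr)\leq\Bigl(1+542\,\frac rm\Bigr)\tau\leq2\tau.
\]
Summing $\mu\pi_s\leq w_s$ over $s$ gives $\mu\leq2\tau/m$. Put $\Delta:=\sum_{s>r}\lambda_s^2(1-\pi_s)$. Part $(i)$ of Lemma~\ref{lem:sample} and $(m+1)\lambda_r>\gamma\tau$ imply
\[
\gamma\,\Ex[\trace(X^\top HX)]\leq\frac r{m+1}\Bigl(\gamma\tau+\frac{4\Delta}{\lambda_r}\Bigr)\leq\frac{\gamma r\tau}{m+1}+\frac{4r\Delta}{\gamma\tau}.
\]
The matrices $E\preceq H$ have the same kernel, so $0\prec N^\top EN\preceq\Id$ and
\[
\Gamma=\trace\bigl((N^\top EN)^{-1}N^\top E^2N\bigr)\geq\sum_{s>r}\lambda_s^2\norm{N^\top u_s}_2^2.
\]
Parts $(ii)$ and $(iii)$ then give $\Ex[\Gamma]\geq\Delta/\mu\geq m\Delta/(2\tau)$. By Lemma~\ref{lem:gain},
\[
\Ex[\W(A,A_J)]\leq\Bigl(1+\frac{\gamma r}{m+1}\Bigr)\tau+\Bigl(\frac{4r}\gamma-\frac m{12}\Bigr)\frac\Delta\tau.
\]
The last term is nonpositive because $48/\gamma<533$. This completes the induction.

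The lower bound in \eqref{eq:over} is part of Theorem~\ref{thm:lower}. For $\epsilon\leq10^{-4}$ the value $k=\lceil\gamma r/\epsilon\rceil+r-1$ exceeds $600r$, which gives the last claim.
\end{proof}

\section{Optimizing the middle factor}\label{sec:core}
Let $X$ have columns in $\R^J$ and $V^\top X=\Id$. The matrix $\Id-\Pi_J$ annihilates $AX=V\Lambda+EX$, and therefore
\begin{equation}\label{eq:res}
(\Id-\Pi_J)A=(\Id-\Pi_J)E(\Id-XV^\top)=\sum_{s>r}\lambda_s\,p_sz_s^\top,
\end{equation}
where $p_s:=(\Id-\Pi_J)u_s$ and $z_s:=u_s-VX^\top u_s$. This form of the residual also underlies the analysis in \cite{osinsky,ck}. With $y_s:=\norm{X^\top u_s}_2^2$ we have $u_s^\top z_s=1$ and $\norm{z_s}_2^2=1+y_s$. For $k=r$, Lemma~\ref{lem:sample}-$(i)$ provides a set $J$ such that
\begin{equation}\label{eq:good}
\sum_{s>r}\lambda_sy_s=\trace(X^\top EX)\leq r\tau.
\end{equation}

\subsection{The Wasserstein distance}
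The point of $A\R^J$ closest to a vector $g\sim\mathrm N(0,A)$ is $\Pi_Jg$. Hence $\mathrm N(0,\Pi_JA\Pi_J)$ is closest to $\mathrm N(0,A)$ among all probability measures on $A\R^J$, and
\[
\min_{M\succeq0}\W\bigl(A,\,A(:,\ J)\,M\,A(J,\ :)\bigr)=\trace((\Id-\Pi_J)A).
\]
In particular, the lower bounds below apply to every sampler, Gaussian or not, whose output is a linear combination of $k$ fixed columns of $A$.

\begin{theorem}\label{thm:core}
For every $r\geq1$ we have $\widehat K(r,r)=(1+\sqrt{r+1})/2$, and for every $k>r$
\[
1+\frac{r^2}{16k^2}\leq\widehat K(r,k)\leq1+\frac{r^2}{16(k-r)^2}.
\]
\end{theorem}
\begin{proof}
\fbox{$k=r$} The vector $p_s-u_s/2$ has norm $1/2$, so $p_s^\top z_s\leq(1+\norm{z_s}_2)/2=\widehat\kappa(y_s)$. The function $\widehat\kappa$ is increasing and concave. Thus \eqref{eq:res} and \eqref{eq:good} give
\[
\trace((\Id-\Pi_J)A)\leq\sum_{s>r}\lambda_s\widehat\kappa(y_s)\leq\widehat\kappa(r)\,\tau.
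\]
The matching example is Theorem~\ref{thm:lower}-$(ii)$ with $n=r+1$.

\noindent\fbox{$k>r$} We apply \eqref{eq:vs} with $w_i=\lambda_i^2$, so that $P=\Pi_J$, and write $\mu=\nu^2$. For $i\leq r$ we have $\lambda_i(1-\pi_i)\leq\lambda_i\nu^2/(\lambda_i^2+\nu^2)\leq\nu/2$. For the other indices we use $\sqrt{\pi_s}\leq\lambda_s/\nu$ to get
\[
m\leq\sum_{s>r}\pi_s\leq\frac1\nu\sum_{s>r}\lambda_s\sqrt{\pi_s}\leq\frac1\nu\Bigl(\tau\sum_{s>r}\lambda_s\pi_s\Bigr)^{1/2}.
\]
So the expected error is at most $\tau+r\nu/2-m^2\nu^2/\tau\leq(1+\frac{r^2}{16m^2})\tau$. Conversely, Theorem~\ref{thm:lower}-$(ii)$ with $n=\lceil16k^3/r^2\rceil$ gives
\[
\widehat K(r,k)-1\geq\frac{\frac r2\sqrt{n/k}-k+\frac r2}{n-r}\geq\frac k{16k^3/r^2}.\qedhere
\]
\end{proof}

\subsection{The nuclear norm}
The same index set also settles how far \eqref{eq:massei} itself can be improved by changing the middle factor.

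\begin{theorem}\label{thm:nuclear}
For every $r\geq1$ we have $\widehat K_*(r,r)=2\sqrt r$. The constant remains the same if $M$ ranges over all $r\times r$ matrices.
\end{theorem}
\begin{proof}
Let $J$ satisfy \eqref{eq:good} and write $\Pi=\Pi_J$. As in \eqref{eq:res}, we have $(\Id-P_J)A^{1/2}=(\Id-P_J)E^{1/2}(\Id-XV^\top)$, so
\begin{equation}\label{eq:plain}
\norm{A-A_J}_*=\norm{(\Id-P_J)A^{1/2}}_F^2\leq\norm{E^{1/2}(\Id-XV^\top)}_F^2=\tau+\trace(X^\top EX)\leq(r+1)\tau.
\end{equation}
This is the desired upper bound when $r=1$.

Let $r\geq2$, and let $B$ minimize $\norm{A-B}_*$ among the symmetric matrices with $B=\Pi B\Pi$. By duality, there is a symmetric matrix $Y$ such that
\[
\norm Y_2\leq1,\qquad\Pi Y\Pi=0,\qquad\norm{A-B}_*=\trace(Y(A-B))=\trace(YA).
\]
These relations force $\Id-Y$ to annihilate the positive part of $A-B$, so $(\Id-Y)(A-B)(\Id-Y)\preceq0$. Since $\Pi(\Id-Y)\Pi=\Pi$, we obtain
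\[
B=\Pi(\Id-Y)B(\Id-Y)\Pi\succeq\Pi(\Id-Y)A(\Id-Y)\Pi\succeq0.
\]
Thus $B=A(:,\ J)\,M\,A(J,\ :)$ for an SPSD matrix $M$.

Put $\omega_s:=(\Id+\Pi)Yp_s$. From $\Pi Y\Pi=0$ and \eqref{eq:res},
\[
\trace(YA)=\trace\bigl((\Id+\Pi)Y(\Id-\Pi)A\bigr)=\sum_{s>r}\lambda_s\,z_s^\top\omega_s.
\]
Fix $s$, and let $v:=\Pi Yp_s$ and $\sigma:=p_s^\top Yp_s=p_s^\top\omega_s$. Expanding $(p_s\pm v)^\top(\Id\mp Y)(p_s\pm v)\geq0$ gives $\norm v_2^2\leq1-|\sigma|$. Hence $\norm{\omega_s}_2^2=\norm{Yp_s}_2^2+3\norm v_2^2\leq4-3|\sigma|$. As $\sqrt r\geq4/3$,
\[
z_s^\top\omega_s\leq\sigma+\frac{\sqrt r}4\norm{\omega_s}_2^2+\frac{\norm{z_s-p_s}_2^2}{\sqrt r}\leq\sqrt r+\frac{y_s+2-2p_s^\top z_s}{\sqrt r}.
\]
We multiply by $\lambda_s$ and sum over $s$. Since $\Pi$ has rank $r$, we have $\sum_s\lambda_sp_s^\top z_s=\trace((\Id-\Pi)A)\geq\tau$. Together with \eqref{eq:good}, this gives $\norm{A-B}_*\leq2\sqrt r\,\tau$.

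For the lower bound, take \eqref{eq:hard} with $n=r+1$, so that $\tau=1$, and any $J$ of cardinality $r$. In the plane $\mathcal U_1$ from the proof of Theorem~\ref{thm:lower}, let $p$ and $q$ be the unit vectors in the directions $(L,\sqrt r)^\top$ and $(\sqrt r,-L)^\top$. Then $A(J,\ :)q=0$. Testing against $pq^\top+qp^\top$, which has spectral norm one, shows that for every $M$ the error is at least
\[
2p^\top Aq=2\sqrt r\,\frac{L(L-1)}{L^2+r}.
\]
This tends to $2\sqrt r$ as $L\to\infty$.
\end{proof}

\section{Selecting the indices}\label{sec:alg}
\subsection{Derandomizing the case $k=r$}
For $k=r$ all our upper bounds follow from \eqref{eq:good}, where necessarily $X=\Id(:,\ J)V(J,\ :)^{-\top}$. No new algorithm is needed to enforce this condition. Given $C\in\R^{n\times n}$ and $V\in\R^{n\times r}$ with orthonormal columns, Osinsky's deterministic method finds, in $\mathcal O(rn^2)$ operations, a set $J$ of cardinality $r$ with
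\[
\norm{C-C(:,\ J)V(J,\ :)^{-\top}V^\top}_F^2\leq(r+1)\norm{C-CVV^\top}_F^2;
\]
see \cite[Theorem 1]{osinsky} and \cite[Section 2.4]{ck}. For $C=A^{1/2}$ this inequality reads $\tau+\trace(X^\top EX)\leq(r+1)\tau$, which is \eqref{eq:good}. The total cost, including one eigendecomposition, is $\mathcal O(n^3)$. The bound \eqref{eq:plain} for this set is known \cite[Section 5]{ck}. By \eqref{eq:pointwise} and Section~\ref{sec:core}, the same set also guarantees the optimal factors $\kappa(r)$, $\widehat\kappa(r)$ and $2\sqrt r$.

\subsection{Volume and nuclear norm are not enough}
Recall that \textsc{cca} adds one index at a time. It picks the index that minimizes the conditional expectation of $\norm{A-A_J}_*$, when $J$ is drawn with probability proportional to $\det(A(J,\ J))$.

\begin{theorem}
Let $r\geq2$ and $1<a<r$. There is a positive definite matrix of size $n=r+1$, with $\tau_r=1$, such that $J=\{1,\dots,r\}$ is the output of \textsc{cca} and, among the sets of cardinality $r$, the only maximizer of $\det(A(J,\ J))$ and the only minimizer of $\norm{A-A_J}_*$. For this $J$ and every SPSD middle factor, both the squared Wasserstein error and the nuclear norm error are at least $a$.
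\end{theorem}
\begin{proof}
Let $A$ be block diagonal, with the $r\times r$ block $L\cdot\Id-\frac{L-1}r\mathbf 1\mathbf 1^\top$ and the $1\times1$ block $a$, where $L>a$. Its smallest eigenvalue is $1$. The numbers $d_j:=(A^{-1})_{jj}$ equal $\frac1r+\frac{r-1}{rL}$ for $j\leq r$, and $d_n=1/a$. We take $L$ so large that $d_n>d_1$.

The set that omits the index $j$ has determinant $d_j\det(A)$ and nuclear norm error $1/d_j$, so both criteria omit $n$. Given a set $J_t$ of $t$ selected indices, the conditional expectation of the error is $(n-t)/\sum_{j\notin J_t}d_j$. Hence \textsc{cca} never selects $n$ either. Finally, the last row of $A(:,\ J)$ vanishes, so both errors are at least $A_{nn}=a$.
\end{proof}

\section{Outlook}
We have found the exact worst-case price of sampling a Gaussian vector from $r$ columns of its covariance matrix, with the usual middle factor and with the best one.

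The value of $K(r,k)$ for moderate oversampling remains open. We made no attempt to optimize the threshold $600$ in Theorem~\ref{thm:over}. Some restriction is necessary, since \eqref{eq:kappa} gives $K(r,r)>1+\gamma r$ for $r\geq3$.

The middle factors of Section~\ref{sec:core} depend on all the entries of $A$. It would be useful to know whether a factor of order $\sqrt r$ can be reached with a middle factor that depends only on the $r$ selected columns and on the diagonal.

\begin{thebibliography}{99}
\bibitem{bbc} A.~Belhadji, R.~Bardenet, and P.~Chainais. A determinantal point process for column subset selection. \emph{Journal of Machine Learning Research}, 21, 2020.
\bibitem{ck} A.~Cortinovis and D.~Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992, 2024.
\bibitem{dm} M.~Derezi\'nski and M.~W. Mahoney. Determinantal point processes in randomized numerical linear algebra. \emph{Notices of the AMS}, 68(1):34--45, 2021.
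\bibitem{drvw} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247, 2006.
\bibitem{ekn} E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147:185--203, 1990.
\bibitem{gs} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{Proceedings of SODA}, 2012. arXiv:1104.1732.
\bibitem{halmos} P.~R. Halmos. Two subspaces. \emph{Transactions of the AMS}, 144:381--389, 1969.
\bibitem{klmu} D.~Kressner, J.~Latz, S.~Massei, and E.~Ullmann. Certified and fast computations with shallow covariance kernels. arXiv:2001.09187, 2020.
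\bibitem{massei} S.~Massei. Some algorithms for maximum volume and cross approximation of symmetric semidefinite matrices. arXiv:2007.04858, 2020.
\bibitem{osinsky} A.~I. Osinsky. Close to optimal column approximations with a single SVD. arXiv:2308.09068, 2023.
\bibitem{tbua} N.~Tremblay, S.~Barthelm\'e, K.~Usevich, and P.-O. Amblard. Extended L-ensembles: a new representation for determinantal point processes. \emph{Annals of Applied Probability}, 33(1), 2023.
\bibitem{wlz} S.~Wang, L.~Luo, and Z.~Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. \emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1406.5675.
\end{thebibliography}
\end{document}
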